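# WHO NEEDS FEEDBACK? LEARNING-ROBUST MECHANISMS FOR ε-GREEDY Q-LEARNERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which bidders in a strategy-proof mechanism need counterfactual feedback if algorithms are to learn truthful reporting in every market where misreports are costly. The algorithms are memoryless ε-greedy Q-learners with fixed exploration rates and small steps. Preferences are quasi-linear on convex type spaces, and every bidder has some costly misreport. The designer shows each bidder her menu with a probability of his choice. One bidder influences another if her report can change the other's truthful payoff. We prove that truthful learning is guaranteed if and only if every cycle of influence contains a bidder who sees her menu in every period. Without feedback, only serial dictatorships qualify. If the condition fails, there is a market with independent types in which, from optimistic initial estimates, some algorithm prefers a collusive misreport for nearly half of the time or more. No symmetry is assumed. With fixed values and myopic learners, VCG with priority tie-breaking on a downward-closed feasible family needs no feedback exactly when the family is a matroid.

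**Keywords:** Algorithmic Collusion, Mechanism Design, Feedback, Q-learning

**JEL Classification Codes:** C73, D44, D47, D82, D83

## 1 Introduction

Platforms adopt strategy-proof mechanisms so that participants need not reason about each other. When the participants are learning algorithms, a dominant strategy is useful only if the algorithms find it. Banchio and Mantegazza (2022), henceforth BM, show that they may not. An algorithm revises its estimate of its favorite action faster than its other estimates, and this can lock independent algorithms into collusive cycles. BM call the effect *spontaneous coupling*. Their remedy is to show every bidder her menu, so that she can evaluate the reports she did not make.

This leaves the designer's question open. BM establish coupling for the symmetric fluid model of a Prisoner's Dilemma, and they prove that menus are the most private feedback from which all counterfactuals can be computed. Neither result says which mechanisms need feedback, or who must receive it, or how often.

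We answer these questions for memoryless ε-greedy Q-learners with fixed exploration rates and small steps. We allow any strategy-proof mechanism on convex quasi-linear type spaces in which every bidder has some costly misreport. The designer chooses the probability with which each bidder sees her menu. Draw an arrow from $j$ to $i$ if $j$'s report can change $i$'s truthful payoff. Our main result, Theorem 2, is the following.

> The algorithms learn to be truthful in every market with costly misreports if and only if every directed cycle contains a bidder who sees her menu in every period.

The condition is the same for all discount factors, exploration rates and relative speeds. Without feedback, it leaves only serial dictatorships. In a second-price auction, it requires informing all bidders but one. For the purpose of this worst-case guarantee, showing a bidder her menu 99 percent of the time is no better than never showing it.

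The difficult direction is necessity. We prove that the actual stochastic learning process sustains collusion around any ring of sufficiently cheap favors, from an open set of initial estimates. We then show that every uninformed cycle of influence contains such a ring.

These rings use types that change from period to period. When each learner has a fixed value and is myopic, more mechanisms are safe. On a downward-closed feasible family, VCG with priority tie-breaking then needs no feedback if and only if the family is a matroid.

### 1.1 Intuition

In a strategy-proof mechanism, a slight distortion of one's reports has a second-order cost. Its effect on a bidder whom one influences is of first order. Around a cycle of influence, each bidder can therefore do the next one a favor that costs very little compared with the favor she receives.

Suppose that all algorithms stop doing favors. Their payoffs fall short of their estimates. Each revises its estimate of truthful reporting fastest, because that is what it plays, and so each moves toward trying the favor again. Only good news can reverse this movement, and good news requires that somebody already be doing a favor. The group is thus pushed away from truthful play.

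A bidder who always sees her menu revises all her estimates at the same speed, and she learns the truth whatever the others do. If every cycle contains such a bidder, the remaining bidders can be ordered so that each faces a stationary problem once her predecessors have learned.

### 1.2 Literature Review

The learning model, the idea of learning-robust design and the sufficiency of full feedback are due to BM. Asker, Fershtman, and Pakes (2022) and Banchio and Skrzypacz (2022) document the effect of counterfactual information in simulations. Nisan and Zerah (2026) identify a broad class of algorithms that discard iteratively strictly dominated actions. We hold the algorithm fixed and characterize the mechanisms.

Dolgopolov (2024) and Xu and Zhao (2026) analyze the stochastic process for memoryless learners in Prisoner's Dilemmas and Bertrand-type games. With a fixed step and vanishing ε-greedy exploration, its stationary distribution selects competition. We fix exploration and take steps small, so the results are compatible. Askenazi-Golan et al. (2024) and Liu, Xu, and Zhao (2026) obtain collusion among algorithms that remember past play. The role of disappointment in restoring cooperation goes back to aspiration models such as Karandikar et al. (1998).

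Friedman and Shenker (1998) study implementation with payoff-based learners. Our sufficiency arguments use their idea of discarding an action whose best payoff is below another action's worst payoff. Section 6 uses a serial structure like that of Moulin and Shenker (1992).

An influence relation, and its link to serial dictatorship, appears in Satterthwaite and Sonnenschein (1981). The comparison of second-order losses with first-order effects is familiar from Akerlof and Yellen (1985). Schummer (2000) and Goldberg and Hartline (2005) show that few mechanisms resist rational coalitions that use side payments. Our bidders have no side payments, communication or memory of play.

Methodologically, we build on differential inclusions (Filippov, 1988; Benaïm, Hofbauer, and Sorin, 2005). As in the fluid analysis of queueing networks (Dai, 1995), we add restrictions that limits inherit from the discrete process.

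## 2 Model

### 2.1 Mechanisms and Feedback

There are finitely many bidders. Bidder $i$ has a type $\theta_i$ in a convex set $\Theta_i\subseteq\mathbb R^d$. Given reports $b\in\prod_i\Theta_i$, a mechanism assigns her an allocation $x_i(b)\in\mathbb R^d$ and a payment $p_i(b)$, both bounded on bounded sets. Her payoff is $\theta_i\cdot x_i(b)-p_i(b)$. Matching and voting are included: take $p_i=0$ and let $x_i$ be a lottery.

The mechanism is strategy-proof, meaning that truthful reporting is optimal against every $b_{-i}$. Let $U_i(\theta_i,b_{-i})$ be the truthful payoff. We maintain the following assumption.

**Assumption A1.** For every bidder, some misreport is strictly worse than the truth at some type and some profile of the others' reports.

**Definition 1.** The *influence graph* has an arrow $j\to i$, for $j\ne i$, if $U_i$ takes different values at two points that differ only in $j$'s report.

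A *feedback policy* is a vector $\varphi$ of probabilities. After each period, with probability $\varphi_i$, bidder $i$ sees her menu, that is, the outcome each of her reports would have produced. She is *informed* if $\varphi_i=1$.

### 2.2 Learning Algorithms in Markets

A *market* specifies a finitely supported distribution of type profiles, drawn afresh each period, and a finite set $A_i$ of *rules* for each bidder. A rule maps her type to a finitely supported lottery over reports. Each $A_i$ contains the truthful rule, denoted $0$. A bidder with more than one rule is a *learner*.

A market is *strict* if every untruthful rule earns strictly less than rule $0$, in expectation, against at least one profile of the others' rules. This excludes failures to learn that are due to mere indifference.

Learner $i$ has an exploration rate $\varepsilon_i\in(0,1)$, a discount factor $\gamma_i\in[0,1)$ and a speed $\lambda_i\in(0,1]$. We call these the *learning parameters*. She keeps a table $(Q_{ia})_{a\in A_i}$.

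In period $k$, before that period's draws, she selects a *greedy rule* with maximal entry, breaking ties in any way. She plays it with probability $1-\varepsilon_i$ and otherwise picks a rule uniformly. She then updates

$$Q_{ia}(k+1)=Q_{ia}(k)+\lambda_i\alpha_k\Big[u_{ia}(k)+\gamma_i\max_{a'}Q_{ia'}(k)-Q_{ia}(k)\Big],\tag{1}$$

where $u_{ia}(k)$ is the payoff of rule $a$ against the others' current reports. She applies (1) to every rule if she sees her menu, and only to the rule she played otherwise. Exploration, disclosure and the rules' lotteries are independent across bidders, across periods and of the other draws. Since payoffs are bounded, the tables stay in a bounded set.

The steps $\alpha_k\in(0,1]$ are deterministic and nonincreasing, with $\sum_k\alpha_k=\infty$. Period $k$ occupies the interval $[t_k,t_{k+1})$ of *learning time*, where $t_k=\sum_{l<k}\alpha_l$. Let $N(t)$ be the amount of learning time in $[0,t]$ during which some greedy rule is untruthful.

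**Definition 2.** A statement holds *reliably* if there is a constant $C$ such that, for every step sequence and every $K$, it holds through period $K$ with probability at least
$$1-C\sum_{k\le K}e^{-1/(C\alpha_k)}.$$

With a small constant step $\alpha$, a reliable statement holds with high probability for a number of periods exponential in $1/\alpha$. With steps such as $(k+k_0)^{-1/2}$ and $k_0$ large, it holds forever with probability close to one.

**Definition 3.** Fix learning parameters for every bidder. A mechanism and feedback policy are *learning-robust* if, in every strict market, from all initial tables and for all steps with $\alpha_k\log k\to0$, almost surely every greedy rule is truthful from some period on.

## 3 Q-learning in a Ring of Favors

We begin with the game that drives all our negative results.

**Model.** There are $m\ge2$ learners, indexed cyclically. Each has two rules, $0$ and the *favor* $1$. Payoffs may be random but are bounded. When the others play $a_{-j}$, learner $j$'s expected payoff from rule $a_j$ is

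$$\rho_j+B_ja_{j-1}-a_j\,c_j(a_{-j}),\qquad B_j>0 .$$

The game is a *$\kappa$-ring* if favors are cheap and their cost is nearly constant:

$$0<\min c_j\le\kappa B_j,\qquad \max c_j\le(1+\kappa)\min c_j\qquad\text{for all }j.$$

Rule $0$ is strictly dominant.

### 3.1 Theoretical Results

**Theorem 1.** *Fix $m\ge2$, learning parameters, feedback probabilities $\varphi_j<1$ and $\eta\in(0,1/2)$. There is $\kappa>0$ such that every $\kappa$-ring has an open set of initial tables from each of which, for some constant $T$, reliably*

$$N(t)\ge\left(\tfrac12-\eta\right)t-T\quad\text{for all }t.\tag{2}$$

*This set contains every optimistic initialization with $Q_{j0}=Q_{j1}\ge(\rho_j+B_j)/(1-\gamma_j)$ for all $j$.*

The threshold $\kappa$ depends on neither the scale of payoffs nor their noise. This is essential in Section 4, where favors are small compared with ordinary payoff fluctuations.

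### 3.2 Sketch of the Proof

Let $\Delta_j=Q_{j1}-Q_{j0}$. As steps shrink, the tables follow a differential inclusion that switches where some $\Delta_j$ vanishes. The usual Filippov solutions may rest on repelling switching surfaces, which the stochastic process leaves. We restrict the solutions by tracking the convex functions $\Delta_j^+$ and $\max_js_j\Delta_j$, for positive weights $s_j$. Their subgradient inequalities hold in every period and survive in the limit.

Suppose first that every learner's estimate exceeds the value of truthful play by much more than her cost. With suitable weights, $\max_js_j\Delta_j$ rises at rate about one while nobody prefers the favor. Near zero, it falls at rate at most about one while somebody does. It can stay at zero only if somebody prefers the favor about half of the time or more.

The obstacle is a learner whose estimate has fallen to the scale of her own cost, because she may stop doing favors. To handle this case we argue backward around the ring. A learner who keeps returning to indifference, but prefers the favor less than half of the time, must keep receiving favors. Her predecessor is then in the same position. Moreover, a learner in this position loses value at a rate proportional to her cost, so she can remain there for long only if her estimate is large relative to that cost. After one turn around the ring we are back in the first case. Appendix A gives the full proof.

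### 3.3 Interpretation

BM's contribution game with growth factor $g$ is a two-player ring with benefit $g$ and cost $2-g$. For $g$ close enough to $2$, Theorem 1 establishes their collusive effect for the stochastic process, with different algorithms and asymmetric initial tables.

It also covers a version of their keyword auction. Let each advertiser choose between bidding on all keywords and skipping the rival's brand, on which her click-through rate is $\chi$. The benefit is $1/3$ and the cost is $\chi/6$, so the theorem applies for small $\chi$.

When $m\ge3$, a learner's favor goes to someone who has no effect on her truthful payoff. Spontaneous coupling therefore does not require direct reciprocity.

## 4 General Mechanisms

**Theorem 2.** *Fix a strategy-proof mechanism as in Section 2.1 satisfying A1, a feedback policy, and any learning parameters. The mechanism and policy are learning-robust if and only if every directed cycle of the influence graph contains an informed bidder. More precisely:*

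1. *If the condition holds, then for every strict market and bounded set of initial tables there is $T$ such that, reliably, all greedy rules are truthful from learning time $T$ on.*
2. *If it fails, then for every $\eta\in(0,1/2)$ there is a strict market, with independent types and two rules per learner, in which (2) holds reliably from an open set of initial tables. This set contains the optimistic initializations of Theorem 1. Each greedy rule that is untruthful raises the learners' expected joint payoff by at least a fixed positive amount.*

In graph-theoretic terms, the informed bidders must form a feedback vertex set. The proof is in Appendix B.

Call a mechanism a *serial dictatorship* if the bidders can be ordered so that each, when truthful, receives a best outcome from a set determined by her predecessors' reports. Sequential posted prices are an example.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that no bidder is informed. Then the mechanism is learning-robust if and only if it is a serial dictatorship.*

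*Proof.* In a serial dictatorship, all arrows point forward. Conversely, order an acyclic influence graph so that all arrows point forward. Fix the reports of $i$'s predecessors, and collect all the outcomes $(x_i,p_i)$ that arise as the remaining reports vary. Because $U_i$ does not depend on later reports, strategy-proofness implies that no outcome in this set gives any type more than her truthful payoff. ∎

The order must be fixed. Random serial dictatorship with two bidders and two objects already has a cycle.

Every loopless directed graph is an influence graph: offer each bidder a separate good at a price equal to one plus the sum of her in-neighbors' nonnegative bids. Finding the smallest sufficient set of informed bidders is therefore NP-hard in general (Karp, 1972).

## 5 Application: Selling One Item

Let $\Theta_i=[0,\infty)$, $x_i\ge0$ and $\sum_ix_i\le1$. In a second-price auction every bidder influences every other. By Theorem 2, the auction is learning-robust exactly when at most one bidder is not informed.

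We can also compute what a seller loses by withholding feedback altogether.

**Corollary 2.** *Evaluate welfare at truthful reports, under independent, bounded and atomless value distributions. Consider measurable single-item mechanisms that satisfy the assumptions of Theorem 2 and are learning-robust without feedback. Their highest expected welfare equals the optimal stopping value of a seller who inspects the values in a fixed order of his choice and cannot recall a rejected bidder.*

*Proof.* Order the bidders as in Corollary 1. The allocation $x_i$ is a subgradient of the convex function $U_i(\cdot,b_{-i})$, so it equals the right derivative of that function outside a countable set of types. Almost surely, then, $x_i$ is a function of $\theta_1,\dots,\theta_i$. Since $\sum_ix_i\le1$, these are the stopping probabilities of a randomized stopping rule.

Conversely, an optimal stopping rule accepts the first value strictly above its continuation value. Posting the continuation values as prices gives a serial dictatorship that satisfies A1. ∎

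The welfare cost of withholding feedback is thus exactly the gap studied in prophet inequalities. For identically distributed values, the worst-case ratio of the stopping value to the first best is about $0.745$ (Hill and Kertz, 1982; Correa et al., 2017).

## 6 Application: VCG with Fixed Values

In a *fixed-value market*, each learner has the same value in every period and her rules are deterministic bids. The other bidders are truthful and may have random values. This restriction can make feedback unnecessary even when the influence graph is complete.

Let $\mathcal F$ be a nonempty downward-closed family of feasible sets of winners, and let values and bids be nonnegative numbers. VCG selects a feasible set with the highest total bid and charges Clarke payments. For a matroid, *priority tie-breaking* means running the greedy algorithm with equal bids ranked by a fixed order of the bidders.

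**Theorem 3.** *Suppose that there is no feedback.*

1. *If $\mathcal F$ is a matroid, ties are broken by priority and all $\gamma_i=0$, then the conclusion of Theorem 2(1) holds in every strict fixed-value market. The same is true of the VCG position auction with slot-specific click rates and priority tie-breaking.*
2. *If $\mathcal F$ is not a matroid, then for any learning parameters and tie-breaking rule, the conclusion of Theorem 2(2) holds in a fixed-value market with two learners.*

Part 1 holds because the payoff of the lowest bid still in contention does not depend on which higher bids the others prefer. Untruthful bids are then discarded in turn, much as in an ascending auction. This covers BM's search advertising mechanism when the market is strict and the learners are myopic.

Part 2 uses the familiar vulnerability of VCG to complementary bidders (Ausubel and Milgrom, 2006). The effect is substantial. In the market we construct, the two learners' long-run average expected payments fall by at least a quarter.

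## 7 Conclusion

For the algorithms studied here, the need for feedback can be read from the mechanism: some bidder on every cycle of influence must always see her menu. Full disclosure, as proposed by BM, meets this requirement. It can be replaced by disclosure to any set of bidders that meets every cycle, and by no other policy of random menu disclosure.

The characterization concerns guarantees over all strict markets. It does not predict collusion in every market or from every initial table, and the gains in our general construction may be small. The threshold $\kappa$ comes from a compactness argument and is not explicit. We have not treated feedback that depends on the reports, or steps that depend on how often a rule has been played. Part 1 of Theorem 3 is proved only for myopic learners.

## Appendix A

This appendix proves Theorem 1.

### A.1 Fluid Paths

Let $z\in\{0,1\}^m$ denote the greedy profile, and put $\beta_j=1-\gamma_j$. Given $z$, rule $0$ has expected payoff $\bar\rho_j+\bar B_jz_{j-1}$, where $\bar\rho_j=\rho_j+B_j\varepsilon_{j-1}/2$ and $\bar B_j=(1-\varepsilon_{j-1})B_j$.

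Replace payoffs $u$ by $(u-\bar\rho_j)/\bar B_j$ and entries $Q$ by $(Q-\bar\rho_j/\beta_j)/\bar B_j$. This preserves (1). Enlarge $\kappa$ by a factor that depends only on the exploration rates. We may then assume that, given $z$, rule $a$ has expected payoff $z_{j-1}-a\,c_j(z)$, where

$$\kappa_j\le c_j(z)\le(1+\kappa)\kappa_j,\qquad 0<\kappa_j\le\kappa\le1 .$$

Define $\sigma_j$ and $\delta_j$ by

$$\sigma_j=\lambda_j\big[\varphi_j+(1-\varphi_j)(1-\varepsilon_j/2)\big],\qquad \sigma_j\delta_j=\lambda_j\big[\varphi_j+(1-\varphi_j)\varepsilon_j/2\big].$$

Since $\varphi_j<1$, we have $0<\delta_j<1$. Conditional on the past and on $z$, the expected increment of $Q_{ja}$ is $\alpha_kf_{ja}(Q,z)$, where

$$f_{ja}(Q,z)=\sigma_j\delta_j^{\mathbf 1\{a\ne z_j\}}\big[z_{j-1}-a\,c_j(z)+\gamma_jM_j-Q_{ja}\big],\qquad M_j=\max_aQ_{ja}.$$

These functions are continuous in $Q$. Put

$$v_j=\beta_jM_j,\quad \Delta_j=Q_{j1}-Q_{j0},\quad G_j=|\Delta_j|,\quad Y_j=(1-\delta_j)M_j-G_j,\quad \xi_j=f_{j1}-f_{j0}.$$

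We drop the index $j$ when it is clear. If $z$ is greedy at $Q$ and $e=z_{j-1}-v$, the drifts are as follows.

| | $f_{j0}/\sigma$ | $f_{j1}/\sigma$ | $\xi_j/\sigma$ |
|---|---|---|---|
| $z_j=0$ | $e$ | $\delta(e-c+G)$ | $-(1-\delta)e-\delta c+\delta G$ |
| $z_j=1$ | $\delta(e+G)$ | $e-c$ | $(1-\delta)e-c-\delta G$ |

Let $I(z)=\{j:z_j=1\}$ for $z\neq0$, and let $I(0)=\{1,\dots,m\}$.

**Definition 4.** A *fluid path* consists of a Lipschitz function $Q(t)$ and a measurable family of distributions $\mu_t$ on the profiles that are greedy at $Q(t)$. Writing $E$ for expectation under $\mu_t$, we require that for almost every $t$, all $j$ and all positive rational vectors $s$,

$$Q'=Ef(Q,z),\tag{F1}$$
$$(\Delta_j^+)'\ge E[z_j\xi_j(Q,z)],\tag{F2}$$
$$\big(\max_js_j\Delta_j\big)'\ge E\Big[\min_{j\in I(z)}s_j\xi_j(Q,z)\Big].\tag{F3}$$

For a fluid path, put $\tau_j=\mu_t(z_j=1)$, $\nu=\mu_t(z\ne0)$ and $N(t)=\int_0^t\nu$. Statements about derivatives hold almost everywhere. We often use the fact that a Lipschitz function has derivative zero almost everywhere on its zero set.

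We have $M=Q_{j0}+\Delta^+$, $2M-G=Q_{j0}+Q_{j1}$ and $Y=(2M-G)-(1+\delta)M$. Conditions (F1) and (F2) therefore give

$$M'\ge\sigma\big(\tau_{j-1}-v-E[cz_j]\big),\tag{3}$$
$$(2M-G)'=\sigma\big((1+\delta)(\tau_{j-1}-v)+\delta G-E[c(z_j+\delta(1-z_j))]\big),\tag{4}$$
$$Y'\le\sigma\delta\big(G+E[c(2z_j-1)]\big).\tag{5}$$

Where $\Delta\ne0$, (3) and (5) are equalities.

Let $\mathcal K$ be the compact set of tables that satisfy, for every $j$,

$$-3\kappa_j\le v_j\le2,\qquad Y_j\ge-(4+3/\beta_j)\kappa_j .$$

**Lemma 1.** *A fluid path that starts in $\mathcal K$ satisfies these inequalities strictly at all positive times. The same holds for the two lower bounds alone, without the upper bound on $v_j$. Wherever $v_j>1$, we have $M_j'\le\sigma_j(1-v_j)/2$.*

*Proof.* Recall that $c\le2\kappa_j$. If $v<-2\kappa_j$, then $M'>0$ by (3).

If $v\ge-3\kappa_j$ and $Y<-(3+3/\beta)\kappa_j$, then $G=(1-\delta)M-Y>3\kappa_j$. So (5) is an equality and $Y'>0$.

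The last assertion follows from equality in (3) where $\Delta\ne0$, and from (4) with $G=G'=0$ where $\Delta=0$. Thus the motion is strictly inward near every boundary. ∎

Consider fluid paths $(Q^n,\mu^n)$ of $\kappa^n$-rings, each lying in its own set $\mathcal K$ and defined on $[0,T_n]$, with $\kappa^n\to0$ and $T_n\to\infty$. They are uniformly bounded and uniformly Lipschitz. Along a subsequence, $Q^n$ and the integrals $\int_0^t\mu^n$ converge locally uniformly. We call the result a *limit path*.

The integrated forms of (F1)–(F3) pass to the limit. So does the restriction on the support of $\mu$, because each profile is greedy on a closed set. A limit path is therefore a fluid path for $c=0$, with $0\le v_j\le2$ and $Y_j\ge0$. Forward time shifts of limit paths are limit paths. By a diagonal argument, so are limits of limit paths.

### A.2 The Frequency of Favors

**Lemma 2.** *Let $0\le\omega<1$. Suppose that on an interval a fluid path satisfies $v_j>0$ and $\max_zc_j(z)\le\omega(1-\delta_j)v_j$ for all $j$. If $\max_j\Delta_j\ge0$ at the left endpoint, then $\nu\ge(1-\omega)/2$ almost everywhere on the interval. This includes the case $c=0$.*

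*Proof.* While $\max_j\Delta_j<0$, the only greedy profile is $0$, and every $\Delta_j'\ge\sigma_j(1-\delta_j)v_j(1-\omega)>0$. Hence $\max_j\Delta_j$ cannot become negative. Where it is positive, $\nu=1$.

At almost every time at which it is zero, the left side of (F3) vanishes for all rational $s$. By continuity, the right side is then nonpositive for all positive $s$. Take $s_j=1/(\sigma_j(1-\delta_j)v_j)$.

For $z=0$, the table gives $s_j\xi_j\ge1-\omega$. If $z$ is greedy and $z_j=1$, then $\Delta_j=0$, so $s_j\xi_j\ge-1-\omega$. Therefore
$$0\ge(1-\nu)(1-\omega)-\nu(1+\omega)=1-\omega-2\nu.\qquad∎$$

**Lemma 3.** *On a limit path, suppose that $M_j(t_0)>0$ and that $\tau_j=0$ almost everywhere after $t_0$. Then $G_j\to0$, and $v_j$ converges to a positive limit.*

*Proof.* After $t_0$ we have $\Delta\le0$, so $Y=Q_{j1}-\delta Q_{j0}$ and (F1) gives $Y'=\sigma\delta G$. Since $Y$ is bounded, it converges and $G$ is integrable. Since $G$ is Lipschitz, $G\to0$. Hence $(1-\delta)M\to\lim Y$.

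If this limit were zero, the nonnegative, nondecreasing function $Y$ would vanish on $[t_0,\infty)$. Then $G$ and $M$ would vanish there too, a contradiction. ∎

For the next lemma, fix a sequence $(Q^n,\mu^n)$ converging to a limit path, and constants $\bar\nu<\bar\tau<1/2$. Assume that the limit path satisfies $N(t)\le\bar\nu t$ for all $t$. Call learner $j$ *restless after $t_0$* if:

- $\tau_j\le\bar\tau$ almost everywhere on $[t_0,\infty)$ in the limit path; and
- for every nondegenerate compact interval $J\subset[t_0,\infty)$, we have $\int_J\tau_j^n>0$ for all large $n$.

**Lemma 4.** *Suppose that $j$ is restless after $t_0$. Then, uniformly on compact subsets of $[t_0,\infty)$, $v_j^n$ is positive for large $n$ and*

$$\kappa_j^n/v_j^n\to0,\qquad G_j^n/v_j^n\to0.\tag{6}$$

*Moreover, $j-1$ is restless after some time.*

*Proof.* In Steps 1, 2 and 4 we work with the $n$th path and omit its superscript. Constants $C$ depend only on the learning parameters and the feedback probabilities. Put $w=M+4\kappa_j/\beta$. On $\mathcal K$ we have $w>0$ and $|v|+\kappa_j\le Cw$.

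*Step 1: $G/w\to0$ locally uniformly.* For every fixed interval $J$ and large $n$, restlessness gives $0<\int_J\tau_j<|J|$. So $\Delta$ is nonnegative somewhere in $J$ and nonpositive somewhere in $J$, and it has a zero there. Given a compact set of times, there are therefore $h_n\to0$ such that each of its points $t$ is followed by a zero $t'\le t+h_n$.

Let $\bar G=\max_{[t,t']}G$. Integrating (5) shows that $w\le C(w(t)+\bar G)$ on $[t,t']$. The table and the inequality $e\ge-v$ give $G'\ge-C(w+G)$. Integrating backward from $G(t')=0$ yields
$$\bar G\le Ch_n\big(w(t)+\bar G\big).$$
Thus $G(t)/w(t)=O(h_n)$.

*Step 2: $w/\kappa_j\to\infty$ locally uniformly.* The function $Z=(1-\delta)w-G$ differs from $Y$ by a constant. By Step 1, $Z/w\to1-\delta$, so $Z>0$ for large $n$. On any fixed compact interval, (5) gives

$$Z'\le\omega_nZ+\sigma\delta\kappa_j(2\tau_j-1+\kappa)$$

for some $\omega_n\to0$. Fix $H>0$ and integrate over $[t,t+H]$ with the factor $e^{-\omega_n(u-t)}$. Since $\tau_j\le\bar\tau$ in the limit,

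$$0<e^{-\omega_nH}Z(t+H)\le Z(t)-\sigma\delta\kappa_j\big[(1-2\bar\tau)H-o(1)\big],$$

uniformly for $t$ in a compact set. As $H$ is arbitrary, $Z/\kappa_j\to\infty$. Since $v=\beta w-4\kappa_j$, this proves (6).

*Step 3: $\tau_{j-1}\le\bar\tau$ eventually in the limit path.* By Step 1, the limit has $G_j=0$ after $t_0$. Then (5) shows that $M_j$ is nonincreasing, and (4) reads

$$2M_j'=\sigma_j(1+\delta_j)(\tau_{j-1}-v_j).$$

It follows that $\tau_{j-1}\le v_j$, and that the time average of $\tau_{j-1}$ converges to $\lim v_j$. Since $\tau_{j-1}\le\nu$, this limit is at most $\bar\nu<\bar\tau$.

*Step 4: the second condition for $j-1$.* Suppose that $\tau_{j-1}=0$ almost everywhere on a nondegenerate compact interval $J\subset[t_0,\infty)$, for infinitely many $n$. Then $e=-v$ there. By (F1) and (6),

$$|v'|\le Cv,\qquad \Delta'=v\big[\sigma(1-\delta)(1-2\tau_j)+o(1)\big].$$

Since $\Delta/v\to0$ uniformly on $J$, we obtain $(\Delta/v)'=\sigma(1-\delta)(1-2\tau_j)+o(1)$. The integral of the left side over $J$ tends to zero. The integral of the right side is at least $\sigma(1-\delta)(1-2\bar\tau)|J|-o(1)$. This is a contradiction. ∎

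**Lemma 5.** *Every limit path with $\max_jv_j(0)>0$ satisfies $\liminf_{t\to\infty}N(t)/t\ge1/2$.*

*Proof.* By (3), $M_j'\ge-\sigma_j\beta_jM_j$, so a positive $M_j$ stays positive.

*Case 1: every $M_j$ is eventually positive.* If $\max_j\Delta_j<0$ at all late times, then all $\tau_j$ vanish and $M_j'=-\sigma_jv_j$. So $v_j\to0$, contrary to Lemma 3. Hence $\max_j\Delta_j\ge0$ at some time when all $M_j$ are positive. Lemma 2 with $\omega=0$ gives $\nu\ge1/2$ from then on.

*Case 2: some $M_j$ vanishes identically.* Going around the ring, we find $i$ such that $M_i$ is eventually positive and $M_{i+1}\equiv0$. Applying (3) to $i+1$ gives $\tau_i=0$. By Lemma 3, $G_i\to0$ and $v_i\to v^*>0$.

Suppose that $\liminf N(t)/t<\bar\nu<1/2$. Then $D(t)=N(t)-\bar\nu t$ is 1-Lipschitz and unbounded below. For each positive integer $l$, choose $b_l>l$ with $D(b_l)\le D(l)-l$, and let $a_l$ maximize $D$ on $[l,b_l]$. Then $b_l-a_l\ge l$, and $D(a_l+t)\le D(a_l)$ for $0\le t\le l$.

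A subsequence of the shifts by $a_l$ therefore converges to a limit path with

$$N(t)\le\bar\nu t\ \text{ for all }t,\qquad G_i\equiv0,\qquad v_i\equiv v^*.$$

Fix a sequence of ring paths converging to this path, and fix $\bar\tau\in(\bar\nu,1/2)$. By (4), $\tau_{i-1}=v^*$ almost everywhere, so $0<v^*\le\bar\nu$. Thus $i-1$ is restless after $0$. Repeated use of Lemma 4 shows that all learners are restless after some $t^*$.

Fix $H>1$. For large $n$, we have $\max_j\Delta_j^n\ge0$ at some time in $[t^*,t^*+1]$. By (6), Lemma 2 applies from that time until $t^*+H$, with $\omega$ tending to zero. In the limit, $N(t^*+H)\ge(H-1)/2$. For large $H$ this contradicts $N(t)\le\bar\nu t$. ∎

Let $\mathcal W=\mathcal K\cap\{\max_jv_j\ge1/(4m)\}$.

**Lemma 6.** *There are $\kappa>0$ and $T_0$ such that every fluid path of a $\kappa$-ring on $[0,T_0]$ that starts in $\mathcal W$ has a time $t\in[1,T_0]$ with*

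$$\max_jv_j(t)>\frac1{4m},\qquad N(t)>\left(\tfrac12-\eta\right)t.\tag{7}$$

*Proof.* Otherwise, take counterexamples with $\kappa=1/n$ and $T_0=n$, and pass to a limit path. Lemma 5 applies to it. Summing (3) gives
$$\sum_jM_j'/\sigma_j\ge\nu-\sum_jv_j .$$
The $M_j$ are bounded, so the lower limit of the time average of $\sum_jv_j$ is at least $1/2$. The first inequality in (7) therefore holds at arbitrarily late times, and the second holds at all late times.

Fix a time $t\ge1$ at which both hold. Since they are strict, they hold for the $n$th path when $n$ is large, a contradiction. ∎

### A.3 Proof of Theorem 1

Fix a $\kappa$-ring with $\kappa$ as in Lemma 6, and fix the initial tables. Write

$$Q(k+1)-Q(k)=\alpha_k\big[f(Q(k),z(k))+\zeta(k)\big].$$

The noise $\zeta(k)$ is bounded and has mean zero given the past and $z(k)$. Let $\hat\zeta_j=\zeta_{j1}-\zeta_{j0}$.

Because $z(k)$ is greedy,

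$$\Delta_j^+(k+1)-\Delta_j^+(k)\ge z_j(k)\big[\Delta_j(k+1)-\Delta_j(k)\big].\tag{8}$$

For each positive $s$, some maximizer of $s_j\Delta_j(k)$ belongs to $I(z(k))$. This is clear if $z(k)=0$ or if the maximum is positive. In the remaining case the maximum is zero, and every $j$ with $z_j(k)=1$ attains it. Let $J=J_s(k)$ be the first such maximizer. Then

$$\max_js_j\Delta_j(k+1)-\max_js_j\Delta_j(k)\ge s_J\big[\Delta_J(k+1)-\Delta_J(k)\big].\tag{9}$$

Enumerate the countably many martingales with increments $\alpha_k\zeta_{ja}$, $\alpha_kz_j\hat\zeta_j$ and $\alpha_ks_J\hat\zeta_J$, for rational $s$. Call period $k$ *$L$-good* if $\alpha_k\le1/L$ and the first $L$ martingales stay within $1/L$ of their current values during the next $T_0+1$ units of learning time.

*Claim.* For some $L$, whenever $Q(k)\in\mathcal W$ and $k$ is $L$-good, there is $k'>k$ with

$$Q(k')\in\mathcal W,\qquad t_{k'}-t_k\le T_0+1,\qquad N(t_{k'})-N(t_k)\ge\left(\tfrac12-\eta\right)(t_{k'}-t_k).$$

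Suppose not, and take a violating sample path for each $L$. Shift time so that it starts at period $k$. Interpolate the tables linearly, and let $\mu_t$ be the point mass at the current greedy profile. These paths are uniformly bounded and Lipschitz, so a subsequence converges on $[0,T_0]$, together with the integrals of $\mu$.

All the martingale terms vanish in the limit. Summing the update equation, (8) and (9) thus gives the integrated forms of (F1)–(F3). The limit is a fluid path starting in $\mathcal W$. By Lemmas 1 and 6, at some $t\in[1,T_0]$ it satisfies (7) and satisfies every inequality defining $\mathcal W$ strictly. For large $L$, the period nearest to $t$ has the required properties. This contradiction proves the claim.

Fix this $L$. Within each window, the squared steps sum to at most $(T_0+2)\alpha_k$. By the maximal Azuma–Hoeffding inequality, period $k$ fails to be $L$-good with probability at most $Ce^{-1/(C\alpha_k)}$. We enlarge $C$ so that this bound is trivial when $\alpha_k>1/L$. If all periods through $K$ are good, repeated use of the claim gives (2) through period $K$, from any initial table in $\mathcal W$.

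Finally, consider the open set
$$\mathcal O=\big\{Y_j>0\text{ for all }j,\ \max_jv_j>1/(4m)\big\}.$$
It contains the stated optimistic tables, for which $G_j=0$ and $v_j\ge1$. A table in $\mathcal O$ satisfies both lower bounds defining $\mathcal K$, so it lies in $\mathcal W$ unless $\max_jv_j>2$.

In that case, Lemma 1 shows that every fluid path from this table reaches $\max_jv_j=3/2$ within a bounded time. All inequalities defining $\mathcal W$ are then strict. The same compactness argument, applied to one initial window, shows that the discrete process reliably enters $\mathcal W$ within bounded learning time. This changes only the constants $C$ and $T$. ∎

## Appendix B

This appendix proves Theorems 2 and 3.

### B.1 Discarding Untruthful Rules

We say that a statement holds *eventually* if it holds reliably from some learning time on. That time and the constant $C$ must be independent of the steps and uniform over bounded sets of initial tables. Finitely many such statements hold eventually together.

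**Lemma 7.** *Let $X(k+1)=X(k)+\alpha_k(d_k+\zeta_k)$, where $X$ and $d$ are bounded and $\zeta$ is a bounded martingale difference sequence. Suppose that, for some $\chi>0$, eventually $d_k\le-\chi$ whenever $X(k)\ge L$. Then for every $\eta>0$, eventually $X\le L+\eta$.*

*Proof.* Choose $H$ with $\chi H>2\sup|X|+\eta$. By the Azuma–Hoeffding inequality, reliably every noise sum over a window of length at most $H+1$ is at most $\eta/2$ in absolute value. After enlarging $C$, we may assume the same of every single increment.

Once the drift condition applies, $X$ cannot remain at or above $L$ for time $H$. So it falls below $L$, and every later excursion stays at or below $L+\eta$. ∎

Fix a strict market, and let $r_i(a,g)$ be the expected payoff of rule $a$ when the greedy profile is $g$. Exploration gives every profile of rules positive probability. Strategy-proofness and strictness therefore yield $h>0$ such that

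$$r_i(a,g)\le r_i(0,g)-h\qquad\text{for all }i,\ g\text{ and }a\ne0.\tag{10}$$

**Lemma 8.** *Suppose that eventually the greedy profile lies in a set $S$. A rule $a\ne0$ of learner $i$ is eventually not greedy in each of these cases:*

1. *$i$ is informed;*
2. *$r_i(0,\cdot)$ is constant on $S$;*
3. *$\gamma_i=0$ and $r_i(a,\cdot)$ is constant on $S$.*

*Proof.* In case 1, the difference $X=Q_{ia}-Q_{i0}$ has drift at most $\lambda_i(-h-X)$. Lemma 7 gives $X\le-h/4$ eventually. This is BM's argument for uniform learning rates.

For the other cases, write $M$ for the largest entry of $i$'s table, $\gamma=\gamma_i$ and $\beta=1-\gamma$. The drift of any entry $Q_{ia'}$ is $r_i(a',g)+\gamma M-Q_{ia'}$, multiplied by a factor between $\lambda_i\varepsilon_i/|A_i|$ and $1$.

In case 2, let $r$ be the constant value. By (10), no rule pays more than $r$ on $S$. If eventually $M\le L$, Lemma 7 shows that eventually $M\le r+\gamma L+\eta$, for any $\eta>0$. Finitely many iterations show that eventually $M\le r/\beta+\eta$, again for any $\eta>0$.

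Since $M\ge Q_{i0}$, Lemma 7 applied to $-Q_{i0}$ gives $Q_{i0}\ge r/\beta-\eta$ eventually. By (10) and the bound on $M$, it also gives $Q_{ia}\le r/\beta-h+2\eta$ eventually. Take $\eta<h/3$.

In case 3, let $r$ be the constant payoff of $a$. By (10) and Lemma 7, eventually $Q_{ia}\le r+h/3$ and $Q_{i0}\ge r+2h/3$. ∎

### B.2 Proof of Theorem 2

**Sufficiency.** By Lemma 8(1), the greedy rules of informed learners are eventually truthful. Order the remaining bidders so that all arrows between them point forward, and proceed by induction.

The payoff $r_i(0,g)$ depends only on the greedy rules of bidders who influence $i$. Those bidders are informed or precede $i$, so their greedy rules are eventually truthful. Lemma 8(2) then applies to every untruthful rule of $i$. This proves part 1.

If $\alpha_k\log k\to0$, the series in Definition 2 converges. The tables stay in a bounded set, so we may apply part 1 starting at any period $k_0$. The probability of failure tends to zero as $k_0\to\infty$. This proves learning-robustness.

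**Necessity.** Take a shortest cycle $1\to2\to\dots\to m\to1$ of bidders who are not informed. Any other arrow between its members would give a shorter cycle. Hence, among the reports of the other members, $U_j$ depends only on $b_{j-1}$. We construct a market in which these bidders form a $\kappa$-ring, with $\kappa$ as small as we wish.

*Step 1: directions for the favors.* For each $j$ on the cycle, choose reports $y_j,y_j'$ and a profile of the other coordinates at which the change from $y_j$ to $y_j'$ changes $U_{j+1}$. By A1, also choose a type $\theta_j^\circ$, a report $\theta_j'$ and a profile of the others' reports at which this misreport is strictly costly.

For every bidder $i$, let $S_i\subset\Theta_i$ be a finite set containing her coordinates in all these profiles. For independent distributions $P_i$ on $S_i$, define

$$D_j(P)=E_{P_{-j}}\big[U_{j+1}(y_j',\theta_{-j})-U_{j+1}(y_j,\theta_{-j})\big],$$

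where $U_{j+1}$ is viewed as a function of the whole profile. Each $D_j$ is a polynomial on a product of simplices, and it is nonzero at some vertex. We can therefore choose distributions with full support for which all $D_j\ne0$. Exchanging $y_j$ and $y_j'$ where necessary, we may assume that all $D_j>0$.

*Step 2: the market.* Fix a small $\pi>0$ and a large integer $R$. By convexity, the points $y_j^l=y_j+(l/R)(y_j'-y_j)$, for $0\le l\le R$, lie in $\Theta_j$.

Bidders outside the cycle are truthful, with types drawn from $P_i$. Types are independent across bidders. For $j$ on the cycle, her type and her report under rule $1$ are as follows.

| Probability | Type | Report under rule $1$ |
|---|---|---|
| $\pi/R$ for each $l=0,\dots,R-1$ | $y_j^l$ | $y_j^{l+1}$ |
| $R^{-3/2}$ | $\theta_j^\circ$ | $\theta_j'$ |
| $1-\pi-R^{-3/2}$ | drawn from $P_j$ | truthful |

If a type occurs in several rows, rule $1$ randomizes with the corresponding conditional probabilities. All reports lie in a bounded set that does not depend on $\pi$ or $R$, so the error terms below are uniform.

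*Step 3: benefits.* The shifts along the segment cancel except at its endpoints. Switching from rule $0$ to rule $1$ therefore changes the distribution of $j$'s report in only two ways. It moves mass $\pi/R$ from $y_j$ to $y_j'$, and it moves mass $R^{-3/2}$ from $\theta_j^\circ$ to $\theta_j'$.

The expected truthful payoff of $j+1$ depends on no rule other than $j$'s. By independence, it equals $\rho_{j+1}+B_{j+1}a_j$, where

$$B_{j+1}=\frac\pi R\big(D_j+O(\pi)\big)+O(R^{-3/2}).$$

Fix $\pi$ small enough that $B_{j+1}\ge\pi D_j/(2R)$ for all $j$ and all large $R$.

*Step 4: costs.* Fix the others' reports, and let $x^l$ be $j$'s allocation when she reports $y_j^l$. Consider the loss of type $y_j^l$ from reporting $y_j^{l+1}$, and the loss of type $y_j^{l+1}$ from reporting $y_j^l$. Both are nonnegative, and they sum to $(y_j^{l+1}-y_j^l)\cdot(x^{l+1}-x^l)$. The expected cost of the first row is therefore at most

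$$\frac\pi R\cdot\frac{(y_j'-y_j)\cdot(x^R-x^0)}R=O(R^{-2}).$$

In the second row the loss is bounded and nonnegative. It is strictly positive at the profile chosen in Step 1, whose probability is bounded away from zero. A change in the others' rules moves the distribution of their reports by $O(1/R)$ in total variation. Thus

$$c_j(a_{-j})=R^{-3/2}\big(\ell_{j,R}+O(R^{-1/2})\big),$$

where $\ell_{j,R}$ does not depend on $a_{-j}$ and lies between two positive constants.

*Step 5: conclusion.* The market is strict, and it is a $\kappa$-ring with $\kappa=O(R^{-1/2})$. For large $R$, Theorem 1 gives (2).

Benefits are at least of order $1/R$, and costs are of order $R^{-3/2}$. So switching any one learner to rule $1$ raises the learners' expected joint payoff by at least $\frac12\min_jB_j$. Switching her greedy rule raises it by at least $1-\max_j\varepsilon_j$ times that amount. This proves part 2.

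With $\alpha_k=(k+k_0)^{-1/2}$ and $k_0$ large, (2) holds forever with positive probability. Hence the mechanism and policy are not learning-robust. ∎

### B.3 Proof of Theorem 3

**Part 1.** Rank pairs of a bid and a bidder first by bid and then by priority. Let $H$ be the set of bidders ranked above $i$. Under the matroid greedy algorithm,
$$x_i=\operatorname{rank}(H\cup\{i\})-\operatorname{rank}(H).$$
In the position auction, $x_i$ is the click rate of slot $|H|+1$, or zero if there is no such slot. In both cases the Clarke payment is

$$p_i(b)=b_ix_i(b)-\int_0^{b_i}x_i(s,b_{-i})\,ds .$$

Consequently, $i$'s outcome does not change when a rival moves between two bids that both rank above $(b_i,i)$.

Start with $S_i=A_i$. Suppose inductively that every $S_i$ contains the truthful bid and that eventually the greedy profile lies in $S=\prod_iS_i$. Call $i$ active if $|S_i|>1$. If some learner is active, let $(b,i)$ be the lowest-ranked pair with $i$ active and $b\in S_i$.

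On $S$, the greedy bid of every other active learner ranks above $(b,i)$. The greedy bids of inactive bidders are fixed, and exploratory bids do not depend on greedy bids. Hence $r_i(b,\cdot)$ is constant on $S$.

If $b$ is truthful, Lemma 8(2) removes all other bids from $S_i$. Otherwise, Lemma 8(3) removes $b$. After finitely many rounds, only truthful bids remain.

**Part 2.** A nonempty downward-closed family is a matroid if and only if the following holds (Schrijver, 2003, Theorem 39.1): whenever feasible sets $F,F'$ satisfy $|F\setminus F'|=1$ and $|F'\setminus F|=2$, some element of $F'\setminus F$ can be feasibly added to $F$.

After relabeling, there is therefore a set $F_0$, disjoint from $\{1,2,3\}$, such that $F_0\cup\{3\}$ and $F_0\cup\{1,2\}$ are feasible, while $F_0\cup\{1,3\}$ and $F_0\cup\{2,3\}$ are not. Consider the following market.

- Bidders 1 and 2 are learners with value $2/3$. Each chooses between the bids $2/3$ and $1$.
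- Bidder 3 is truthful. Her value $V$ is $1$ with probability $1-2\chi$, and it is $3/2$ or $11/6$ with probability $\chi$ each.
- The bidders in $F_0$ are truthful with value $10$. All remaining bidders are truthful with value $0$.

Every optimal set contains $F_0$. The learners both win if $b_1+b_2>V$ and both lose if $b_1+b_2<V$, and equality never occurs. A winning learner whose partner bids $b$ pays $(V-b)^+$.

A truthful learner earns $(1-2\chi)/3$ if her partner bids $2/3$. She earns $2(1-2\chi)/3+\chi/6$ if her partner bids $1$. The benefit of the favor is therefore $1/3-\chi/2$.

Overbidding changes her own outcome in only two cases: when her partner bids $2/3$ and $V=3/2$, and when her partner bids $1$ and $V=11/6$. In each case she wins at the price $5/6$ and loses $1/6$. The cost is thus the constant $\chi/6$.

The market is strict, and for small $\chi$ it is a $\kappa$-ring to which Theorem 1 applies. Benefits exceed costs, so each favor raises the learners' joint payoff. ∎

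To verify the claim about payments in Section 6, note that the learners' expected total payment is $\frac23-\frac13(a_1+a_2)+O(\chi)$, where $a_j$ indicates an overbid. Given the greedy profile $z$,

$$E[a_1+a_2]\ge\frac{\varepsilon_1+\varepsilon_2}2+\big(1-\max_j\varepsilon_j\big)\mathbf 1\{z\ne0\}.$$

On any path satisfying (2), the learning-time average of the right side over $[0,t]$ is at least $\frac12+\frac12\min_j\varepsilon_j-\eta-T/t$. For small $\eta$ and $\chi$ and large $t$, average expected payments are therefore below three quarters of their truthful level.
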